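# Identification in Nonlinear SVARs Without Exclusion Restrictions on Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider structural vector autoregressions (SVARs) whose left-hand side is an unknown invertible function of the current endogenous variables. Duffy and Mavroeidis (2026) show that such models are identified up to an orthogonal matrix when the shocks are i.i.d. and the lag function is surjective. They allow heteroskedasticity only if enough lags are known to be excluded from the volatility. We prove that the same conclusion holds when the conditional covariance is an unknown function of all the predetermined variables. The shock density is unknown, and its components may be dependent. Surjectivity and exclusion are replaced by variation of the conditional mean and volatility over an open set, which for most densities in use may be arbitrarily small. The homoskedastic case of our theorem contains theirs, without its rank, Lipschitz or modal curvature conditions. In that case we also show that, under surjectivity, neither continuity of the model nor any regularity of the density is needed.

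## 1 Introduction

In the linear SVAR of Sims (1980),
$$\Phi_0z_t=c+\sum_{i=1}^k\Phi_iz_{t-i}+\varepsilon_t,\qquad \varepsilon_t\sim_{\rm i.i.d.}[0,I_p],$$
the data determine the coefficients and shocks up to a single orthogonal matrix. Timing, sign and instrumental restrictions are all ways of choosing that matrix. Duffy and Mavroeidis (2026; henceforth DM) recently showed that these devices remain available in the endogenously nonlinear SVAR
$$f_0(z_t)=\mathbf f_1(\mathbf z_{t-1})+\varepsilon_t,\tag{1.1}$$
where $\mathbf z_{t-1}$ stacks $k$ lags of $z_t$ and $f_0$ is invertible. Informally, their main theorem says:

> **(ID)** If the shocks are i.i.d. and $\mathbf f_1$ maps onto $\mathbb R^p$, then under regularity conditions $(f_0,\mathbf f_1)$ is identified up to an orthogonal matrix.

Both hypotheses are demanding. The first rules out predictable volatility, and the second requires the past to move the conditional mean arbitrarily far in every direction. DM relax the first by strengthening the second. In their heteroskedastic extension, a known subvector of the lags must be excluded from the volatility of every candidate model, and that subvector alone must move $\mathbf f_1$ over all of $\mathbb R^p$. A model in which each lag affects both mean and variance is not covered.

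We study the model
$$f_0(z_t)=\mathbf f_1(x_{t-1})+\sigma(x_{t-1})\varepsilon_t,\tag{1.2}$$
in which the same predetermined variables $x_{t-1}$ enter $\mathbf f_1$ and $\sigma$. The matrix $\sigma$ may be constant, scalar, diagonal, or the Cholesky root of an unrestricted conditional covariance. Our main result (Theorem 2.1) is:

> **(ID\*)** If $(\mathbf f_1,\sigma)$ varies over some open set, then under a weak nondegeneracy condition $(f_0,\mathbf f_1)$ and the shocks $\sigma(x_{t-1})\varepsilon_t$ are identified up to an orthogonal matrix.

The nondegeneracy condition is automatic under DM's surjectivity assumption. For analytic or strictly log-concave densities, it holds however small the open set is.

Like DM, we treat the SVAR as a nonlinear simultaneous equations model, in the tradition of Matzkin (2008) and Berry and Haile (2018). For $p=1$, (1.2) is a transformation model, identified by Chiappori, Komunjer and Kristensen (2015) under homoskedasticity and by Kloodt (2020) under heteroskedasticity. Their arguments rest on monotonicity. For $p\ge2$, the closest results other than DM's restrict the shock distribution. Tolle et al. (2026) take Gaussian transitions. Gao and Sick (2026) need only local variation in the conditional mean, but take innovations that are Gaussian scale mixtures independent of the state. Morioka, Hälvä and Hyvärinen (2021) and Virolainen (2026) allow nonadditive shocks, which must be conditionally independent members of an exponential family. We are not aware of an earlier multivariate result that combines an unknown density, dependent components, and state-dependent volatility without an exclusion restriction.

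DM's proof matches the modes of two equivalent models. This step is unavailable in (1.2), because the height of the conditional density changes with the state. We show instead that observational equivalence induces an isometry between two location–scale groups. The isometry yields a finite-dimensional Lie algebra of flows on $\mathbb R^p$. If the two models were not linearly related, one of these flows would explode in finite time, which global invertibility forbids.

Section 2 states the theorem and gives examples that delimit it. Section 3 applies it to piecewise affine SVARs. Section 4 removes the remaining regularity conditions from the homoskedastic model. Proofs are in the appendices.

*Notation.* $\mathbb O(p)$ is the orthogonal group, $e_i$ is the $i$th unit vector, and $Dg$ is the Jacobian of $g$. We write $=_d$ for equality in distribution, and $m_*\mu$ for the law of $m(W)$ when $W\sim\mu$. "Smooth" means $C^\infty$.

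## 2 Observational equivalence and identification

### 2.1 The homoskedastic SVAR: what is known

DM's parameter space for (1.1) consists of locally Lipschitz $f_0$ and $\mathbf f_1$, with $f_0$ bijective, $f_0(0)=0$ and $\det Df_0\ne0$ a.e. The shock density $\varrho$ is positive and $C^1$, with mean zero and identity covariance. The lags have an a.e. positive density. Their Theorem 2.2 establishes (ID) when the true parameters also satisfy:

1. $\mathbf f_1$ is surjective, and $D\mathbf f_1$ has rank $p$ a.e.;
2. $f_0^{-1}$ is locally Lipschitz;
3. $\varrho$ is $C^2$ near some local maximum, where its Hessian is negative definite.

### 2.2 The heteroskedastic nonlinear SVAR

In (1.2), the observed state $x_{t-1}$ may contain lags, exogenous or discrete variables, or the entire history of the process. The innovation $\varepsilon_t$ is independent of $x_{t-1}$ and has density $\varrho$. We fix a probability measure $P$ with the same null sets as the law of $x_{t-1}$. Two parametrisations are *observationally equivalent* if they give the same law for $z_t$ conditional on $x_{t-1}=x$, for $P$-a.e. $x$.

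The volatility takes values in a group $\mathbb S$, which is one of the following.

| $\mathbb S$ | Matrices | Interpretation |
|---|---|---|
| $\mathbb S_0$ | $I_p$ | homoskedasticity |
| $\mathbb S_1$ | $sI_p$, $s>0$ | common volatility |
| $\mathbb S_2$ | positive diagonal | shock-specific volatility |
| $\mathbb S_3$ | lower triangular, positive diagonal | unrestricted covariance |

**Assumption PS.** The parameter space consists of all $(\tilde f_0,\tilde{\mathbf f}_1,\tilde\sigma,\tilde\varrho)$ such that:

1. $\tilde f_0$ is a homeomorphism of $\mathbb R^p$ with $\tilde f_0(0)=0$;
2. $\tilde{\mathbf f}_1$ and $\tilde\sigma$ are measurable, with values in $\mathbb R^p$ and $\mathbb S$, and $\int\tilde\sigma\tilde\sigma^\top dP=I_p$;
3. $\tilde\varrho$ is a strictly positive, locally Lipschitz density with mean zero and identity covariance.

*Remark 2.1.* (i). By invariance of domain, every continuous bijection of $\mathbb R^p$ is a homeomorphism.

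(ii). The integral in PS.2 only fixes the scale. Whenever it is finite, its Cholesky root lies in $\mathbb S$ and can be divided out of (1.2).

The next assumption concerns only the parameters $(f_0,\mathbf f_1,\sigma,\varrho)$ that generate the data.

**Assumption DGP.** There is a nonempty, connected, open set $O\subset\mathbb R^p\times\mathbb S$ such that:

1. $O$ lies in the support of the law of $(\mathbf f_1(x),\sigma(x))$ under $P$;
2. for every $w\in\mathbb R^p$ and $u\in\mathbb R^p\setminus\{0\}$, the function
$$(a,S)\mapsto D(\log\varrho)[S^{-1}(w-a)]\,S^{-1}u$$
is not a.e. constant on $O$.

DGP.2 asks that the state affect the slope of the conditional log density in each direction. It is easy to verify.

**Proposition 2.1.** *Let $\varrho$ satisfy PS.3 and let $O$ be nonempty and open. Each of the following implies DGP.2.*

*(i) $O\supset\mathbb R^p\times U$ for some nonempty open $U\subset\mathbb S$.*

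*(ii) No directional derivative of $\log\varrho$ is a.e. constant on a nonempty open set. This holds if $\varrho$ is real analytic or strictly log-concave.*

*(iii) $\mathbb S$ is $\mathbb S_2$ or $\mathbb S_3$, and no partial derivative of $\varrho$ vanishes a.e. on a nonempty open set.*

Part (ii) covers Gaussian and Student densities and their finite mixtures. Part (iii) covers independent Laplace shocks.

**Theorem 2.1.** *Suppose PS and DGP hold. Then $(\tilde f_0,\tilde{\mathbf f}_1,\tilde\sigma,\tilde\varrho)$ is observationally equivalent to $(f_0,\mathbf f_1,\sigma,\varrho)$ if and only if there is a $Q\in\mathbb O(p)$ such that*
$$\tilde f_0(z)=Qf_0(z),\qquad \tilde{\mathbf f}_1(x)=Q\mathbf f_1(x),\qquad \tilde\sigma(x)\tilde\varepsilon=_dQ\sigma(x)\varepsilon\tag{2.1}$$
*for every $z$ and $P$-a.e. $x$, where $\varepsilon\sim\varrho$ and $\tilde\varepsilon\sim\tilde\varrho$.*

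*Remark 2.2.* (i). Take $\mathbb S=\mathbb S_0$ and $x_{t-1}=\mathbf z_{t-1}$, with $P$ equivalent to Lebesgue measure. If $\mathbf f_1$ is continuous and surjective, then DGP holds with $O=\mathbb R^p$, by Proposition 2.1(i). For continuous $\tilde{\mathbf f}_1$, the second equality in (2.1) holds everywhere. This recovers DM's Theorem 2.2, using only surjectivity from conditions 1–3 above.

(ii). With the same state and $P$, DGP.1 holds if $(\mathbf f_1,\sigma)$ is $C^1$ near *one* point at which its Jacobian has rank $p+\dim\mathbb S$. This is possible for $\mathbb S_1$ and $\mathbb S_2$ once $k\ge2$, and for $\mathbb S_3$ once $k\ge(p+3)/2$. Both functions may be bounded.

(iii). By (2.1), $\tilde\sigma\tilde\sigma^\top=Q\sigma\sigma^\top Q^\top$. Every $Q$ is attainable under $\mathbb S_0$ and $\mathbb S_1$, and also under $\mathbb S_3$ if $\varrho$ is spherical. Under $\mathbb S_2$, DGP.1 makes the diagonal entries of $\sigma$ distinct with positive probability. The attainable $Q$ are then exactly the signed permutations, as in the usual argument for identification by heteroskedasticity.

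(iv). DM's heteroskedastic extension (their Theorem 5.1) is complementary to ours. It needs a known exclusion restriction, but does not need $\sigma$ to vary. Proposition 3.1 below gives a case in which neither is needed.

### 2.3 The role of the assumptions

The first example shows that (ID) does not carry over automatically to heteroskedastic candidates.

**Example 2.1** (too little variation). Let $p\ge2$, $\mathbb S=\mathbb S_3$, $\varepsilon_t$ be Gaussian, and $m(w)=w+w_1^2e_p$. For any $S\in\mathbb S_3$ with $S_{pp}=S_{11}^2$,
$$m(a+S\varepsilon)=m(a)+(S+2a_1S_{11}e_pe_1^\top)\,m(\varepsilon).$$
The matrix on the right lies in $\mathbb S_3$, and $m(\varepsilon)$ has a smooth positive density. Suppose $\sigma_{pp}=\sigma_{11}^2$ in every state, and that the new volatility is square integrable under $P$. After standardisation, $m\circ f_0$ then gives an equivalent model that is not linearly related to the true one.

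So the open set in DGP.1 cannot in general be replaced by a hypersurface. The example includes $\sigma\equiv I_p$ with $\mathbf f_1$ surjective, where all of DM's conditions may hold.

**Example 2.2** (a flat density). Let $p\ge2$, and let $\varrho$ be constant near a closed ball $B$ that excludes the origin. Let $(\mathbf f_1,\sigma)$ range over a neighbourhood of $(0,I_p)$ so small that each conditional density of $f_0(z_t)$ is constant on $B$. Let $m$ rotate each sphere concentric with $B$ through an angle that depends smoothly on its radius, and is zero outside $B$. Then $m$ preserves volume, and hence every conditional law. Replacing $f_0$ by $m\circ f_0$ gives an equivalent model, so DGP.2 cannot be dropped.

**Example 2.3** (invertibility must be global). Let $p\ge3$ and $\mathbb S=\mathbb S_1$, with multivariate Student shocks having $p$ degrees of freedom. The conditional densities of $f_0(z_t)$ are proportional to $(s^2+\|w-a\|^2)^{-p}$. The inversion $w\mapsto w/\|w\|^2$ preserves this family, sending $(a,s)$ to $(a,s)/(s^2+\|a\|^2)$; see Dunau and Sénateur (1988), and Letac (1977) for the scalar Cauchy case. Theorem 2.1 would therefore be false if candidates $\tilde f_0$ were allowed a single pole.

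## 3 Piecewise affine SVARs

Consider DM's endogenous regime-switching specification, in which $\mathbf f_1=c+\sum_{i=1}^kf_i(z_{t-i})$. Each of $f_0,\dots,f_k$ is continuous, and $f_i$ is affine with slope $\Phi_i^{(\ell)}$ on the $\ell$th of finitely many convex regimes. The map $f_0$ is invertible.

**Example 3.1** (ARCH in every lag). Let $k\ge2$, $\mathbb S=\mathbb S_2$ and
$$(\sigma_{11}^2,\dots,\sigma_{pp}^2)^\top=\omega+\sum_{i=1}^kA_i\,z_{t-i}^{2},$$
where squares are taken elementwise, $\omega$ is positive, and each $A_i$ is nonnegative. All the entries of every $A_i$ may be positive, so that no lag is excluded. Let $P$ be equivalent to Lebesgue measure, and scale the equations to satisfy PS.2.

Suppose that $A_2$ is invertible, and that $\Phi_1^{(\ell)}$ is invertible in some regime with nonempty interior. Fix $z_{t-1}$ inside that regime, and let $z_{t-2}$ lie inside a regime $\ell'$. The Jacobian of the conditional means and variances with respect to these two lags is
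$$\begin{bmatrix}\Phi_1^{(\ell)}&\Phi_2^{(\ell')}\\2A_1\operatorname{diag}(z_{t-1})&2A_2\operatorname{diag}(z_{t-2})\end{bmatrix}.$$
Its determinant is a polynomial in $z_{t-2}$ with leading term $2^p\det\Phi_1^{(\ell)}\det A_2\prod_jz_{t-2,j}$. It is therefore nonzero at some interior point, and DGP.1 holds. With Gaussian or Student innovations, the model is identified up to the signs and labels of the shocks, among all the nonparametric candidates in PS.

Invertible piecewise affine maps are bi-Lipschitz, as are the smoothed versions in DM's Proposition 3.1. For such maps, diagonal volatility need not vary at all.

**Proposition 3.1.** *Suppose PS holds with $\mathbb S\subset\mathbb S_2$, and that the support of $(\mathbf f_1,\sigma)$ contains $\mathbb R^p\times\{S\}$ for some $S\in\mathbb S$. Then the conclusion of Theorem 2.1 holds for every candidate for which $\tilde f_0\circ f_0^{-1}$ is globally Lipschitz.*

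The candidate's volatility may here depend on every variable. We do not know whether the Lipschitz condition can be removed.

## 4 Extensions

In the homoskedastic model with full support, the remaining regularity conditions are also unnecessary. The next result allows $f_0$ to jump, and allows densities that are discontinuous, unbounded or compactly supported.

**Theorem 4.1.** *Let $\mathbb S=\mathbb S_0$. Let $f_0,\tilde f_0$ be Borel bijections of $\mathbb R^p$, let $\mathbf f_1,\tilde{\mathbf f}_1$ be measurable, and let $\varrho,\tilde\varrho$ be arbitrary densities with mean zero and identity covariance. Suppose $\mathbf f_1(x)$ has support $\mathbb R^p$ under $P$. Then the two parametrisations are observationally equivalent if and only if, for some $Q\in\mathbb O(p)$ and $c\in\mathbb R^p$,*
$$\tilde f_0[f_0^{-1}(w)]=c+Qw\ \text{ for a.e. }w,\qquad \tilde{\mathbf f}_1=c+Q\mathbf f_1\ \ P\text{-a.e.},\qquad \tilde\varepsilon=_dQ\varepsilon.$$

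If $f_0$ and $\tilde f_0$ are continuous and vanish at zero, it follows that $c=0$ and $\tilde f_0=Qf_0$ everywhere.

## A Proofs of the main results

### A.1 Reformulation

Let $G$ be the group of affine maps $g=(a,S):w\mapsto a+Sw$ with $S\in\mathbb S$. It is a Lie group diffeomorphic to a Euclidean space. We regard the elements $X$ of its Lie algebra $\mathfrak g$ as affine vector fields on $\mathbb R^p$, with flows $e^{tX}\in G$. Write $\tau_a$ for translation by $a$.

Let $\mu$ and $\nu$ have densities $\varrho$ and $\tilde\varrho$ satisfying PS.3, and put $\mu_g=g_*\mu$ and $\nu_g=g_*\nu$. For a homeomorphism $m$ of $\mathbb R^p$, define
$$\mathcal A=\{g\in G: m_*\mu_g=\nu_h\text{ for some }h\in G\}.$$

**Theorem A.1.** *Let $O\subset G$ be nonempty, connected and open, and satisfy DGP.2. If $O$ lies in the closure of $\mathcal A$, then $m$ is affine.*

### A.2 Preliminaries

A vector field is *complete* if its integral curves exist for all time. A *Killing field* is one whose flow consists of isometries. We use four classical facts.

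**(F1)** Let $M$ and $M'$ be connected, simply connected, complete, real analytic Riemannian manifolds. A $C^1$ isometry between connected open subsets of $M$ and $M'$ is smooth, and extends to an isometry of $M$ onto $M'$ (Kobayashi and Nomizu, 1963, Ch. IV, §3, and Ch. VI, Cor. 6.4). This applies to $G$ with any left-invariant metric.

**(F2)** On a connected complete Riemannian manifold, the Killing fields form a finite-dimensional Lie algebra, that of the isometry group. The isometries fixing a given point form a compact group (ibid., Ch. VI, §3).

**(F3)** If a finite-dimensional Lie algebra of smooth vector fields is generated by complete fields, then all its elements are complete (Palais, 1957, Ch. IV; Loos, 1971, Prop. 8).

**(F4)** Let $\mathfrak v$ be a finite-dimensional real Lie algebra, with Killing form $\kappa(U,V)=\operatorname{tr}(\operatorname{ad}U\operatorname{ad}V)$ and solvable radical $\mathfrak r$. Then $\kappa(\mathfrak r,[\mathfrak v,\mathfrak v])=0$, and $\mathfrak v/\mathfrak r$ is semisimple. By the Jacobson–Morozov theorem, for each ad-nilpotent $u\in\mathfrak v/\mathfrak r$ there is a $W\in\mathfrak v/\mathfrak r$ with $[u,[u,W]]=2u$ (Jacobson, 1962, Ch. III).

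The first lemma is a standard convergence of types argument.

**Lemma A.1.** *The set $\mathcal A$ is closed. For each $g\in\mathcal A$ there is a unique $\beta(g)\in G$ with $m_*\mu_g=\nu_{\beta(g)}$, and $\beta$ is continuous and injective.*

*Proof.* Both $\mu_{(a,S)}$ and $\nu_{(a,S)}$ have mean $a$ and covariance $SS^\top$. These determine $(a,S)$, since Cholesky roots are unique. This gives uniqueness and injectivity.

Let $g_n\in\mathcal A$ converge to $g$, and write $\beta(g_n)=(b_n,T_n)$. Then $b_n+T_n\tilde\varepsilon$ converges in law to $m_*\mu_g$. This limit is absolutely continuous, because $\mu_g$ is equivalent to $\mu_{g_1}$.

For an independent copy $\tilde\varepsilon'$, the sequence $T_n(\tilde\varepsilon-\tilde\varepsilon')$ is tight. If $\|T_n\|\to\infty$ along a subsequence, a limit point $T\neq0$ of $T_n/\|T_n\|$ would satisfy $T(\tilde\varepsilon-\tilde\varepsilon')=0$ a.s., which is impossible. Thus $T_n$ is bounded, and by tightness so is $b_n$. Any limit point $(b,T)$ satisfies $b+T\tilde\varepsilon\sim m_*\mu_g$. Hence $T$ is nonsingular, and so lies in $\mathbb S$. It follows that $g\in\mathcal A$ and $\beta(g_n)\to\beta(g)$. ∎

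The second lemma is what excludes Example 2.3. The grading used in its proof is a standard device for transitive Lie algebras (cf. Singer and Sternberg, 1965). Call $Z\in\mathfrak v$ *elliptic* if $\operatorname{ad}Z$ is diagonalisable over $\mathbb C$ with all its eigenvalues in $i\mathbb R$.

**Lemma A.2.** *Suppose $\mathbb S\ne\mathbb S_0$. Let $\mathfrak v\supset\mathfrak g$ be a finite-dimensional Lie algebra of complete smooth vector fields on $\mathbb R^p$. If each element of $\mathfrak v$ is the sum of an element of $\mathfrak g$ and an elliptic element, then every field in $\mathfrak v$ is affine.*

*Proof.* The bracket is $[U,V]=(DV)U-(DU)V$. The algebra $\mathfrak g$ contains every constant field $u$ and the field $E(w)=w$. Since $[E,u]=-u$, the operator $\operatorname{ad}u$ maps the generalised eigenspace of $\operatorname{ad}E$ with eigenvalue $c$ into that with eigenvalue $c-1$. It is therefore nilpotent on $\mathfrak v$. As $\operatorname{ad}e_i=\partial/\partial w_i$, all fields in $\mathfrak v$ are polynomial.

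On homogeneous fields of degree $j+1$, $\operatorname{ad}E$ is multiplication by $j$. Hence $\mathfrak v=\bigoplus_{j\ge-1}\mathfrak v_j$, where $\mathfrak v_j$ consists of the fields in $\mathfrak v$ of that degree. We have $[\mathfrak v_i,\mathfrak v_j]\subset\mathfrak v_{i+j}$, so $\kappa(\mathfrak v_i,\mathfrak v_j)=0$ unless $i+j=0$. The ideal $\mathfrak r$ is invariant under $\operatorname{ad}E$, so it too is the sum of its homogeneous parts.

Suppose that $0\ne V\in\mathfrak v_j$ for some $j\ge1$. Write $V=u+T+Z$, where $u$ is constant, $T$ is a lower triangular linear field, and $Z$ is elliptic. Since $Z$ is not constant, $\operatorname{ad}Z\neq0$, and hence $\kappa(Z,Z)<0$. The eigenvalues of $\operatorname{ad}T$ on polynomial fields are integer combinations of the diagonal entries of $T$. They are real, so $\kappa(T,T)\ge0$. From
$$\kappa(Z,Z)=\kappa(T,T)-2\kappa(V,u)$$
we obtain $\kappa(V,u)>0$. Because $V=j^{-1}[E,V]\in[\mathfrak v,\mathfrak v]$, (F4) gives $u\notin\mathfrak r$.

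By (F4) again, there is a $W\in\mathfrak v$ with $[u,[u,W]]-2u\in\mathfrak r$. Taking components in $\mathfrak v_{-1}$, we may assume $W\in\mathfrak v_1$. Thus $W(w)=q(w,w)$ for a symmetric bilinear map $q$, and $[v',[v,W]]=2q(v,v')$ for constant fields $v,v'$. Regarding $R=\mathfrak r\cap\mathfrak v_{-1}$ as a subspace of $\mathbb R^p$, we have
$$u\notin R,\qquad q(u,u)-u\in R,\qquad q(R,\mathbb R^p)\subset R,$$
the last because $\mathfrak r$ is an ideal. The equation $\dot w=q(w,w)$ therefore descends to $\mathbb R^p/R$. Its solution there, starting from the nonzero class $\bar u$ of $u$, is $\bar u/(1-t)$. So the integral curve of $W$ through $u$ cannot be continued to $t=1$, contradicting completeness. ∎

### A.3 Proof of Theorem A.1

By Lemma A.1, $O\subset\mathcal A$. Let $\lambda=\log\varrho$. The log density of $\mu_g$, for $g=(a,S)$, is
$$\Lambda_g(w)=\lambda(g^{-1}w)-\log\det S,$$
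and we define $\tilde\Lambda_g$ likewise from $\tilde\varrho$. Fix $g_0\in O$. The bijection $m$ carries the likelihood ratio of $\mu_g$ to $\mu_{g_0}$ into that of $\nu_{\beta(g)}$ to $\nu_{\beta(g_0)}$. Both ratios are continuous, so
$$\Lambda_g(w)=\tilde\Lambda_{\beta(g)}[m(w)]+J(w)\qquad\text{for all }g\in O,\ w\in\mathbb R^p,\tag{A.1}$$
where $J=\Lambda_{g_0}-\tilde\Lambda_{\beta(g_0)}\circ m$ is continuous. The proof has five steps.

#### (i) Claim: $\beta$ is $C^1$ on $O$.

For $X\in\mathfrak g$, define the score
$$s_X=-\operatorname{div}X-(D\lambda)X,$$
and define $\tilde s_X$ likewise. These functions exist a.e., are locally bounded, and are linear in $X$. For bounded measurable $\phi$ with compact support, dominated convergence gives
$$\frac{d}{dt}\Big|_{t=0}\int\Lambda_{ge^{tX}}(w)\phi(w)\,dw=\int s_X(g^{-1}w)\phi(w)\,dw.\tag{A.2}$$
The right side is continuous in $g$, since $g\mapsto s_X\circ g^{-1}$ is continuous into $L^1_{\rm loc}$. Thus $g\mapsto\int\Lambda_g\phi$ is $C^1$. If $s_X=0$ a.e., then (A.2) shows that $\mu_{e^{tX}}$ does not depend on $t$, so $X=0$. The same statements hold for $\tilde\Lambda$ and $\tilde s$.

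Integrating (A.1) against $(\phi\circ m)\,d\mu_{g_0}$ gives
$$\int\Lambda_g\,(\phi\circ m)\,d\mu_{g_0}=\int\tilde\Lambda_{\beta(g)}\,\phi\,d\nu_{\beta(g_0)}+c_\phi,\tag{A.3}$$
where $c_\phi$ does not depend on $g$. The left side is $C^1$ in $g$, because $\phi\circ m$ is bounded with compact support.

Fix $g_1\in O$. Since $X\mapsto\tilde s_X$ is injective, we can choose $\phi_1,\dots,\phi_{\dim G}$ such that $h\mapsto(\int\tilde\Lambda_h\phi_i\,d\nu_{\beta(g_0)})_i$ has a nonsingular derivative at $\beta(g_1)$. The inverse function theorem, (A.3) and the continuity of $\beta$ show that $\beta$ is $C^1$ near $g_1$.

#### (ii) Claim: $\beta$ extends to an isometry between two left-invariant Riemannian metrics on $G$.

If the Fisher information were finite, we could use the metric of Rao (1945). To avoid assuming this, we work with the whole law of the score.

Define the linear map $A_g:\mathfrak g\to\mathfrak g$ by $A_gX=\frac{d}{dt}\big|_{t=0}\,\beta(g)^{-1}\beta(ge^{tX})$. Differentiating (A.3), and using that $\phi$ is arbitrary, we get
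$$s_X(g^{-1}w)=\tilde s_{A_gX}[\beta(g)^{-1}m(w)]\quad\text{for a.e. }w.$$
When $w\sim\mu_g$, we have $g^{-1}w\sim\mu$ and $\beta(g)^{-1}m(w)\sim\nu$. Hence for every $g\in O$,
$$(s_X(\varepsilon))_{X\in\mathfrak g}=_d(\tilde s_{A_gX}(\tilde\varepsilon))_{X\in\mathfrak g}.\tag{A.4}$$
In particular $A_g$ is injective, and so invertible.

Let $\mathcal K$ be the set of linear maps $C:\mathfrak g\to\mathfrak g$ with $(s_{CX}(\varepsilon))_X=_d(s_X(\varepsilon))_X$. Its elements are injective, so it is a group, and it is closed in the space of linear maps. It is also bounded. Indeed, suppose $C_n\in\mathcal K$, $\|C_n\|\to\infty$ and $C_n/\|C_n\|\to C$. Then $s_{C_nX}(\varepsilon)/\|C_n\|\to0$ in probability, so $s_{CX}=0$ a.e. for every $X$. This contradicts $\|C\|=1$.

Being compact, $\mathcal K$ preserves some inner product on $\mathfrak g$. Let $\gamma$ be the left-invariant metric defined by that inner product, and $\tilde\gamma$ the one defined by its image under $A_{g_0}$. By (A.4), $A_{g_0}^{-1}A_g\in\mathcal K$ for all $g\in O$. Thus the injective map $\beta$ is an isometry from $(O,\gamma)$ onto an open subset of $(G,\tilde\gamma)$. By (F1) it extends to an isometry of $(G,\gamma)$ onto $(G,\tilde\gamma)$, which we still call $\beta$. We continue to use (A.1) only on $O$.

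#### (iii) Claim: each flow $m^{-1}e^{tX}m$ is smooth, and $m$ is a diffeomorphism.

Let $dg$ denote the Riemannian volume of $\gamma$. Let $\mathcal D$ be the space of smooth functions $\chi$ on $G$ with compact support in $O$ and $\int\chi\,dg=0$. For $\chi\in\mathcal D$, set
$$F_\chi(w)=\int\Lambda_g(w)\chi(g)\,dg.$$
Left invariance of $dg$ gives
$$F_\chi(w+a)=\int\Lambda_g(w)\chi(\tau_ag)\,dg,\tag{A.5}$$
so $F_\chi$ is smooth. By dominated convergence, we also have
$$DF_\chi(w)u=\int D\lambda(g^{-1}w)S^{-1}u\,\chi(g)\,dg.$$
A locally integrable function on $O$ that annihilates $\mathcal D$ is a.e. constant. So by DGP.2, for each $w$ and $u\ne0$ there is a $\chi$ with $DF_\chi(w)u\ne0$. Consequently, *near every point of $\mathbb R^p$, some $p$ of the functions $F_\chi$ form a smooth coordinate system.*

Each $X\in\mathfrak g$ defines two pairs of flows, $\theta_t$ on $\mathbb R^p$ and $\psi_t$ on $G$:
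$$\begin{aligned}&\text{(a)}\quad\theta_t=e^{tX},&&\psi_t(g)=e^{tX}g;\\&\text{(b)}\quad\theta_t=m^{-1}e^{tX}m,&&\psi_t(g)=\beta^{-1}[e^{tX}\beta(g)].\end{aligned}$$
In both cases $\psi_t$ is a smooth flow of isometries of $\gamma$. Moreover,
$$\Lambda_{\psi_t(g)}[\theta_t(w)]-\Lambda_g(w)$$
does not depend on $g$, provided $g$ and $\psi_t(g)$ lie in $O$. In case (a) it equals $-t\operatorname{div}X$. In case (b), by (A.1), it equals $-t\operatorname{div}X+J[\theta_t(w)]-J(w)$.

Now $\psi_t$ preserves $dg$, and $\chi$ integrates to zero. The substitution $g\mapsto\psi_t(g)$ therefore yields
$$F_\chi[\theta_t(w)]=F_{\chi\circ\psi_t}(w)\tag{A.6}$$
for all $w$, whenever $|t|$ is small enough that $\chi\circ\psi_t$ is supported in $O$.

By (A.5), the right side of (A.6) is smooth in $(t,w)$. Since $\theta$ is continuous and the $F_\chi$ supply coordinates, $\theta_t(w)$ is smooth on a neighbourhood of $\{0\}\times\mathbb R^p$. By the flow property, its orbits are the integral curves of the smooth field $\xi=\partial_t\theta_t|_{t=0}$. Hence $\xi$ is complete and $\theta$ is smooth everywhere. If $Y$ is the Killing field generating $\psi_t$, differentiating (A.6) gives
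$$\xi F_\chi=F_{Y\chi}\qquad\text{for all }\chi\in\mathcal D,\tag{A.7}$$
where vector fields act on functions by differentiation.

Finally, take $X=e_1,\dots,e_p$ in case (b). This shows that $(a,w)\mapsto m^{-1}[m(w)+a]$ is a smooth action of $\mathbb R^p$. Its orbit map $a\mapsto m^{-1}[m(0)+a]$ is a smooth bijection of constant rank, and so is a diffeomorphism. Hence so is $m$.

#### (iv) Claim: if $\mathbb S\ne\mathbb S_0$, each map $m^{-1}e^{tX}m$ is affine.

Killing fields are divergence free, so they map $\mathcal D$ into itself. Given a Killing field $Y$ of $\gamma$, at most one smooth field $\xi$ satisfies (A.7), because the $F_\chi$ supply coordinates. When it exists, write $\xi=\pi(Y)$. If $\xi=\pi(Y)$ and $\xi'=\pi(Y')$, then
$$[\xi,\xi']F_\chi=\xi F_{Y'\chi}-\xi'F_{Y\chi}=F_{[Y,Y']\chi}.$$
So the domain of $\pi$ is a Lie algebra, and $\pi$ is a homomorphism.

Let $\mathfrak l$ be the Lie algebra generated by the Killing fields in (a) and (b), and put $\mathfrak v=\pi(\mathfrak l)$. By (F2), $\mathfrak v$ is finite-dimensional. It contains $\mathfrak g$ by case (a). It is generated by complete fields, so by (F3) all its elements are complete.

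The Killing fields in (a) span the tangent space of $G$ at the identity. Each element of $\mathfrak l$ is therefore the sum of one of them and a field $Y_0\in\mathfrak l$ that vanishes at the identity. By (F2), the flow of $Y_0$ lies in a compact group of isometries. Hence $\operatorname{ad}Y_0$ is diagonalisable with imaginary eigenvalues on the algebra of Killing fields. This property passes to the invariant subspace $\mathfrak l$, and then to its quotient $\mathfrak v$. Thus $\pi(Y_0)$ is elliptic.

Lemma A.2 now shows that every field in $\mathfrak v$ is affine. In particular, so are the flows $\theta_t$ in (b).

#### (v) Conclusion.

Suppose $\mathbb S\ne\mathbb S_0$. The dilations $\delta_s(v)=m(0)+s[v-m(0)]$, $s>0$, form a one-parameter subgroup of $G$. By step (iv), $m^{-1}\delta_sm$ is affine. It fixes the origin, and by step (iii) its derivative there is $Dm(0)^{-1}(sI_p)Dm(0)=sI_p$. So it is the map $w\mapsto sw$, which means that
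$$m(sw)-m(0)=s[m(w)-m(0)].$$
Dividing by $s$ and letting $s\downarrow0$ gives $m(w)=m(0)+Dm(0)w$.

Suppose instead $\mathbb S=\mathbb S_0$. Then $G=\mathbb R^p$ and both metrics are Euclidean, so $\beta(a)=c+Ba$ with $B$ invertible. For $u\in\mathbb R^p$, case (a) with $X=u$ and case (b) with $X=Bu$ share the flow $\psi_t(a)=a+tu$. Since (A.7) determines $\xi$ uniquely, they also share $\theta_t$. Thus $m(w+u)=m(w)+Bu$ for all $w$ and $u$, and $m$ is affine. ∎

### A.4 Proof of Theorem 2.1

If (2.1) holds, then for $P$-a.e. $x$,
$$\tilde f_0^{-1}[\tilde{\mathbf f}_1(x)+\tilde\sigma(x)\tilde\varepsilon]=_df_0^{-1}[\mathbf f_1(x)+\sigma(x)\varepsilon],$$
which is observational equivalence.

Conversely, let $m=\tilde f_0\circ f_0^{-1}$ and $g(x)=(\mathbf f_1(x),\sigma(x))$, and define $\tilde g(x)$ likewise. Observational equivalence says that $m_*\mu_{g(x)}=\nu_{\tilde g(x)}$ for $P$-a.e. $x$. The closed set $\mathcal A$ therefore contains the support of $g(x)$, and hence $O$. By Theorem A.1 and $m(0)=0$, we have $m(w)=Qw$ for an invertible $Q$. Thus
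$$\tilde{\mathbf f}_1(x)+\tilde\sigma(x)\tilde\varepsilon=_dQ\mathbf f_1(x)+Q\sigma(x)\varepsilon$$
for $P$-a.e. $x$. Taking means gives the second equality in (2.1), and the third follows. Taking covariances and integrating against $P$ gives $QQ^\top=I_p$. ∎

### A.5 Proof of Proposition 2.1

Suppose DGP.2 fails at $(w,u)$. Change variables from $(a,S)$ to $(\epsilon,S)$, where $\epsilon=S^{-1}(w-a)$. There are then a constant $c$ and nonempty open sets $N\subset\mathbb R^p$ and $U\subset\mathbb S$ such that
$$D\lambda(\epsilon)S^{-1}u=c\quad\text{for a.e. }(\epsilon,S)\in N\times U.$$
In case (i), we may take $N=\mathbb R^p$. By Fubini's theorem and continuity in $S$, for a.e. $\epsilon\in N$ the equality holds for all $S\in U$. Fix $S\in U$ and put $v=S^{-1}u\ne0$.

(i). We obtain $\varrho(\epsilon+tv)=e^{ct}\varrho(\epsilon)$ for all $\epsilon$ and $t$, which contradicts integrability.

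(ii). The derivative of $\lambda$ along $v$ is a.e. constant on $N$, contrary to hypothesis. Strict concavity of $\lambda$ excludes such constancy directly. If $\lambda$ is analytic, constancy would extend to $\mathbb R^p$, which is impossible as in (i).

(iii). Replace $S$ by $S\Delta$, with $\Delta$ diagonal and near $I_p$. Then $\sum_iv_i\,\partial_i\lambda(\epsilon)/\Delta_{ii}=c$ for all such $\Delta$. Hence $v_i\,\partial_i\lambda=0$ a.e. on $N$ for each $i$. As some $v_i\neq0$, this contradicts the hypothesis. ∎

## B Proof of Proposition 3.1

Let $m=\tilde f_0\circ f_0^{-1}$ have Lipschitz constant $L$, and suppose the two models are equivalent. By Lemma A.1, for every $a\in\mathbb R^p$ there are a vector $b(a)$ and a positive diagonal matrix $T(a)$ with
$$m(a+S\varepsilon)=_db(a)+T(a)\tilde\varepsilon.$$
The variables $m_i(a+S\varepsilon)$ and $m_i(S\varepsilon)$ differ by at most $L\|a\|$, and hence so do their quantiles. Writing $q_i$ for the quantile function of $\tilde\varepsilon_i$, we have
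$$\bigl|b_i(a)-b_i(0)+[T_{ii}(a)-T_{ii}(0)]\,q_i(r)\bigr|\le L\|a\|\quad\text{for all }r\in(0,1).$$
Since $\tilde\varrho>0$, the function $q_i$ is unbounded. Hence $T(a)=T(0)$ for all $a$.

The homeomorphism $w\mapsto T(0)^{-1}m(Sw)$ thus sends every translate of $\mu$ to a translate of $\nu$. It is affine, by Theorem A.1 and Proposition 2.1(i) applied with $\mathbb S_0$ and $O=\mathbb R^p$. The rest follows as in Appendix A.4. ∎

## C Proof of Theorem 4.1

Sufficiency is immediate. For necessity, we use Theorem 1.2 of Kivioja and Le Donne (2017): *a distance-preserving bijection between connected nilpotent Lie groups, each with a left-invariant distance inducing its manifold topology, is the composition of a left translation and a group homomorphism.*

Let $\mu_a$ and $\nu_a$ be the laws of $a+\varepsilon$ and $a+\tilde\varepsilon$, and define
$$d(a,a')=\|\mu_a-\mu_{a'}\|_{\rm TV},\qquad\tilde d(a,a')=\|\nu_a-\nu_{a'}\|_{\rm TV}.$$
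These are translation-invariant distances on $\mathbb R^p$. Continuity of translation in $L^1$ gives $d(a,0)\to0$ as $a\to0$. Conversely, $d(a,0)\to0$ implies $\mu_a\to\mu_0$ weakly, and so $a\to0$. Hence $d$ is complete and induces the Euclidean topology. The same is true of $\tilde d$.

The map $m=\tilde f_0\circ f_0^{-1}$ is a Borel bijection, so it has a Borel inverse and preserves total variation distance. By observational equivalence, $m_*\mu_a=\nu_{b(a)}$ for some $b(a)$, for every $a$ in a dense set. On that set $\tilde d[b(a),b(a')]=d(a,a')$. By completeness, $b$ extends to a distance-preserving map on $\mathbb R^p$, and $m_*\mu_a=\nu_{b(a)}$ continues to hold. The image of $b$ is closed by completeness and open by invariance of domain, so $b$ is onto. The quoted theorem now gives $b(a)=c+Qa$, with $Q$ invertible.

It remains to compare two translation families with a common parameter, a classical problem (cf. Torgersen, 1972). Let $\hat m=Q^{-1}(m-c)$, and let $\hat\varrho$ be the density of $Q^{-1}\tilde\varepsilon$. For every $a$, the measure $\hat m_*\mu_a$ has density $\hat\varrho(\cdot-a)$. Integrating over $a$ shows that $\hat m$ preserves Lebesgue measure. Since $\hat m$ is a bijection, it follows that
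$$\varrho(w-a)=\hat\varrho[\hat m(w)-a]\quad\text{for a.e. }(w,a).$$
For a.e. $w$, the two sides are equal as densities in $a$, and their means are $w$ and $\hat m(w)$ respectively. Hence $m(w)=c+Qw$ a.e., and $\tilde\varepsilon=_dQ\varepsilon$. Comparing covariances gives $Q\in\mathbb O(p)$. Finally, $\tilde{\mathbf f}_1=b\circ\mathbf f_1=c+Q\mathbf f_1$ holds $P$-a.e. ∎
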